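# Identification of the Self-Report Model with a Discrete Unobservable: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short proof of the main theorem of Hu (2021). The theorem says that the distribution of an outcome, a covariate and two survey measurements determines their joint distribution with an unobserved covariate. It assumes that the measurements and the unobservable share a known finite support, together with conditional independence, invertibility, distinct odds ratios and a monotone normalization. The proof here uses the same assumptions and no eigendecomposition. It compares two candidate models entry by entry and uses the fact that rescaling the rows and columns of a 2 × 2 table leaves its odds ratio unchanged.

## 1 Introduction

Consider an outcome $Y$ that responds to an observed variable $X$ and an unobserved variable $U$. The causal model is the conditional distribution

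$$f_{Y|X,U},$$

and averages of its effects also involve the distribution of $(X,U)$. Hu (2021) proposes to learn both from two survey measurements of $U$, denoted $Z$ and $W$. His main result, Theorem 1, states that $f_{W,Y,Z,X}$ determines $f_{W,Y,Z,X,U}$ under four assumptions, restated below: conditional independence, a common finite support, invertibility with distinct odds ratios, and a normalization.

The existing proofs I know of for results of this kind are spectral. Following Carroll et al. (2010) and Hu and Shum (2012), Hu multiplies four observed matrices, two of them inverted, and shows that the product is diagonalized by the unknown distributions of $W$. These are recovered as eigenvectors for each value of $Y$, and the orderings of the separate decompositions are then reconciled. The most economical version I know is in Allman et al. (2015, Theorem 4), who treat the same conditional independence structure under stronger positivity and rank conditions. They diagonalize the same type of product, fix one ordering, and pass it to the other factors by successive linear solves. Higgins and Jochmans (2023) address the ordering problem for mixtures of Markov chains, and Ahn and Kasahara (2026) use an eigendecomposition followed by their matching step. For surveys of the wider measurement error literature, see Schennach (2016) and Hu (2017).

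In this paper, I show that the product, its diagonalization and the matching step can all be omitted. Suppose two models fit the same data, and write one in the coordinates of the other. If type $u$ of the first model contributes to type $v$ of the second, then their tables of outcome probabilities differ only by a factor in $y$ and a factor in $x$. They therefore have the same odds ratio. Since the odds ratios are distinct, only one type $u$ can contribute to $v$. The same equation shows that this type is the same at both outcome values in the table, so there are no orderings to reconcile. The complete proof fits on one page and relies on no outside result.

Both ingredients are classical. Studying the change of basis between two candidate factorizations goes back at least to Jennrich's uniqueness proof for three-way arrays, reported in Harshman (1970); see also Harshman (1972). For the invariance of the odds ratio, see Edwards (1963). The factorization (3) below is taken from the earlier work, and Allman et al. (2015) remark, in the binary case, that their eigenvalues are conditional odds ratios. My contribution is to apply the comparison directly to that factorization, so that one scalar identity both separates the types and aligns their labels.

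Section 2 describes the model, and Section 3 states the theorem and explains the argument. Section 4 uses the same identity to give an exact condition for identification up to relabeling, under stronger rank and support assumptions. Section 5 summarizes, and the Appendix contains the proofs.

## 2 The Self-Report Model

The survey has two rounds:

1. Once $X$ and $U$ are determined, and before $Y$ is, the agent gives a report $Z$.
2. Once $Y$ is determined, the agent gives a report $W$.

The first report may depend on $(X,U)$ and the second on $(Y,U)$. Formally:

**Assumption 1** (Conditional independence) $f_{W|Y,X,Z,U}=f_{W|Y,U}$ *and* $f_{Y|Z,X,U}=f_{Y|X,U}$.

By the chain rule, this assumption gives

$$f_{W,Y,Z,X,U}(w,y,z,x,u)=f(w|y,u)\,f(y|x,u)\,f(z,x,u), \tag{1}$$

where the three factors abbreviate $f_{W|Y,U}$, $f_{Y|X,U}$ and $f_{Z,X,U}$. Distributions conditional on null events may be chosen arbitrarily.

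We take the supports $\mathcal X$ and $\mathcal Y$ of $X$ and $Y$ to be finite or countable. The proof of Theorem 1 never sums over $x$ or $y$. It therefore applies unchanged to densities in those variables, when the equations and assumptions hold pointwise.

## 3 Nonparametric Identification

The assumptions are numbered as in Hu (2021).

**Assumption 2** *Each of $W$, $Z$ and $U$ has support $\mathcal U=\{1,\dots,K\}$, with $K$ known.*

For each $(y,x)$, define four $K\times K$ matrices:

$$
\begin{aligned}
M_{yx}&=[f_{W,Y,Z,X}(w,y,z,x)]_{w,z}, & A_y&=[f(w|y,u)]_{w,u},\\
D_{yx}&=\operatorname{diag}[f(y|x,u)]_u, & B_x&=[f(z,x,u)]_{u,z}.
\end{aligned}
\tag{2}
$$

Only $M_{yx}$ is observed. Summing (1) over $u$ gives

$$M_{yx}=A_yD_{yx}B_x. \tag{3}$$

**Assumption 3** (Invertibility and distinct odds ratios) *Every $y\in\mathcal Y$ admits a triple $(x,\bar x,\bar y)$ for which*

*(i) $M_{st}$ is invertible for all $s\in\{y,\bar y\}$ and $t\in\{x,\bar x\}$;*

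*(ii) the $K$ odds ratios*

$$r(u)=\frac{f(y|x,u)\,f(\bar y|\bar x,u)}{f(y|\bar x,u)\,f(\bar y|x,u)},\qquad u\in\mathcal U, \tag{4}$$

*are distinct.*

Part (i) and equation (3) make the four probabilities in (4) positive. Hu states part (ii) in terms of the double difference $\Delta_y\Delta_x\ln f_{Y|X,U}(u)$, which is $\ln r(u)$.

To see how this assumption works, let a second model, marked by tildes, generate the same observed matrices. At the four cells in part (i), equation (3) rearranges to

$$\big(A_s^{-1}\tilde A_s\big)\,\tilde D_{st}=D_{st}\,\big(B_t\tilde B_t^{-1}\big). \tag{5}$$

The first bracket depends only on $s$, and the second only on $t$. A nonzero $(u,v)$ entry in (5) thus says that the table $\tilde f(s|t,v)$ is the table $f(s|t,u)$ with its rows and columns rescaled. By part (ii), this is possible for only one $u$.

The last assumption links the outcome values and fixes the labels of the types.

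**Assumption 4** (Normalization) *For a designated value $y_1\in\mathcal Y$,*

*(i) every $y\ne y_1$ admits a triple as in Assumption 3 with $\bar y=y_1$;*

*(ii) $E[W|Y=y_1,U=u]$ is strictly increasing in $u$.*

This wording makes the conventions of the original proof explicit. The value $y_1$ is the same for all candidate models and the increase is strict, since otherwise part (ii) would not single out a labeling. Part (i) is not imposed at $y=y_1$, where every odds ratio would equal one. Leaving out that case only weakens the hypothesis.

**Theorem 1** (Hu, 2021) *Under Assumptions 1–4, $f_{W,Y,Z,X}$ uniquely determines $f_{W,Y,Z,X,U}$, which has the form (1). More precisely, let $f$ satisfy Assumptions 1–4, and let $\tilde f$ satisfy Assumptions 1, 2 and 4(ii). If $\tilde f_{W,Y,Z,X}=f_{W,Y,Z,X}$, then $\tilde f=f$.*

**Proof:** Given in the Appendix.

The identification is global and nonparametric. As in the original theorem, matrices $M_{yx}$ not named in the assumptions may be singular or zero. The proof establishes uniqueness, which is what the theorem asserts. The spectral argument remains useful when one also wants a formula for computing the solution.

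## 4 An Alternative Identifying Condition

Assumption 3 asks a single $2\times2$ table to separate all $K$ types. When every $M_{yx}$ is invertible, equation (5) holds at all cells, and different tables may serve for different pairs of types.

**Assumption 5** (Pairwise separation) *For each pair $u\ne u'$ there is a quadruple $(y,\bar y,x,\bar x)$ whose odds ratios (4) satisfy $r(u)\ne r(u')$.*

Call $f$ *identified up to relabeling* if every distribution that satisfies Assumptions 1 and 2 and has the same observed margin is obtained from $f$ by a single permutation of $\mathcal U$.

**Theorem 2** *Let $f$ satisfy Assumptions 1 and 2, and let $M_{yx}$ be invertible for all $(y,x)\in\mathcal Y\times\mathcal X$.*

*(a) Under Assumption 5, $f$ is identified up to relabeling.*

*(b) If $\mathcal X$ is finite and $f_{Z,X,U}$ is everywhere positive, Assumption 5 is also necessary for identification up to relabeling.*

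**Proof:** Given in the Appendix.

Part (a) is the kind of conclusion usually reached by simultaneous diagonalization; compare Allman et al. (2015, proof of Theorem 3) and Higgins and Jochmans (2023). Here it needs no additional tool. Part (b) adapts the familiar nonuniqueness of a three-way decomposition with two proportional factors (see Harshman, 1972). It shows that, in this setting, the odds ratios used in the proof are exactly what decides identification.

## 5 Summary

Under Assumptions 1–4, identification of the self-report model follows from reading one matrix equation entry by entry. The odds ratio prevents distinct types from mixing, the same equation keeps their labels aligned, and monotonicity fixes the labels. If every observed matrix is invertible, $\mathcal X$ is finite and $f_{Z,X,U}$ is positive, then pairwise separation by odds ratios is necessary and sufficient for identification up to relabeling. The argument uses the finiteness of $\mathcal U$, and I make no claim about a continuous unobservable.

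## 6 Appendix

**Proof of Theorem 1:** The case $K=1$ is trivial. For $K\ge2$, Assumption 3(ii) requires $\mathcal Y$ to have at least two points. Fix any $y\ne y_1$, and take the $x,\bar x$ that Assumption 4(i) provides for $f$. Throughout, $s\in\{y,y_1\}$ and $t\in\{x,\bar x\}$. It suffices to show that $f$ and $\tilde f$ agree on $\{Y=s\}$ for both values of $s$.

The matrix $M_{st}=A_sD_{st}B_t=\tilde A_s\tilde D_{st}\tilde B_t$ is invertible, and hence so are all six square factors. Put $P_s=A_s^{-1}\tilde A_s$ and $Q_t=B_t\tilde B_t^{-1}$. Then $P_s\tilde D_{st}=D_{st}Q_t$, that is,

$$P_s(u,v)\,\tilde f(s|t,v)=f(s|t,u)\,Q_t(u,v)\qquad\text{for all }u,v\in\mathcal U. \tag{6}$$

The probabilities in (6) are diagonal entries of invertible diagonal matrices, so they are nonzero. Hence $P_y$, $P_{y_1}$, $Q_x$ and $Q_{\bar x}$ have their nonzero entries in the same positions. At such a position $(u,v)$, substitute $\tilde f(s|t,v)=f(s|t,u)\,Q_t(u,v)/P_s(u,v)$ into the odds ratio (4), with $\bar y=y_1$. Each $P_s(u,v)$ and each $Q_t(u,v)$ cancels, leaving

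$$\tilde r(v)=r(u). \tag{7}$$

The numbers $r(u)$ are distinct, so each column has at most one such position.

The columns of $A_s$ and of $\tilde A_s=A_sP_s$ sum to one, so those of $P_s$ do too. Column $v$ of $P_s$ therefore consists of zeros and a single 1, in a row $\sigma(v)$ that is the same for both values of $s$. In other words, column $v$ of $\tilde A_s$ is column $\sigma(v)$ of $A_s$. Taking means at $s=y_1$ gives

$$\tilde E[W|Y=y_1,U=v]=E[W|Y=y_1,U=\sigma(v)].$$

By Assumption 4(ii) for both models, $\sigma$ is a strictly increasing map of $\{1,\dots,K\}$ into itself. It is thus the identity, and $\tilde A_s=A_s$.

For any $x'\in\mathcal X$, cancel this invertible matrix in (3) to get $\tilde D_{sx'}\tilde B_{x'}=D_{sx'}B_{x'}$. By (1), both models then assign the value $A_s(w,u)\,(D_{sx'}B_{x'})(u,z)$ to the point $(w,s,z,x',u)$. Q.E.D.

**Proof of Theorem 2:** (a) Let $\tilde f$ satisfy Assumptions 1 and 2 and have the same observed margin as $f$. Equation (6) now holds for all $s\in\mathcal Y$ and $t\in\mathcal X$, so all the matrices $P_s$ and $Q_t$ have the same nonzero positions. If $(u,v)$ and $(u',v)$ are two of these positions, (7) gives $r(u)=\tilde r(v)=r(u')$ for every quadruple. Assumption 5 then forces $u=u'$.

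The columns of each $P_s$ sum to one, so all the $P_s$ equal one matrix $P$ whose columns are coordinate vectors. Being invertible, $P$ is a permutation matrix. Thus $\tilde A_s=A_sP$, and (3) gives $\tilde D_{st}\tilde B_t=P^{T}D_{st}B_t$. By (1), $\tilde f$ is a relabeling of $f$.

(b) Suppose that types $u\ne u'$ have equal odds ratios for every quadruple. By invertibility, the ratio $\rho(y,x)=f(y|x,u')/f(y|x,u)$ is well defined and positive. For any fixed $(y_0,x_0)$, equality of the odds ratios reads

$$\rho(y,x)\,\rho(y_0,x_0)=\rho(y,x_0)\,\rho(y_0,x).$$

Hence $\rho(y,x)=\alpha(y)\beta(x)$ for some positive functions $\alpha$ and $\beta$. Define the functions

$$
\begin{aligned}
a&=f(w|y,u), & b&=f(z,x,u), & d&=f(y|x,u),\\
a'&=\alpha(y)f(w|y,u'), & b'&=\beta(x)f(z,x,u').
\end{aligned}
$$

By (1), the slices of $f$ at $U=u$ and $U=u'$ are $adb$ and $a'db'$. Form $f^\varepsilon$ by keeping all other slices and replacing these two with

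$$(a+\varepsilon a')\,d\,b\qquad\text{and}\qquad a'\,d\,(b'-\varepsilon b), \tag{8}$$

where $0<\varepsilon<\min_{z,x}b'/b$. This minimum is positive, because it is taken over finitely many positive numbers. The new slices are nonnegative and have the same sum as the old ones. So $f^\varepsilon$ is a probability distribution with the same observed margin as $f$. Both slices have positive mass, so Assumption 2 holds.

Each slice in (8) has the form $\phi(w,y)\,d(y,x)\,\psi(z,x)$. Within such a slice, the distribution of $W$ given $(y,x,z)$ is proportional to $\phi(\cdot,y)$, which does not involve $(x,z)$. The distribution of $Y$ given $(z,x)$ is proportional to $d(\cdot,x)\sum_w\phi(w,\cdot)$, which does not involve $z$. So $f^\varepsilon$ satisfies Assumption 1.

Finally, the mass that $f^\varepsilon$ gives to $\{U=u\}$ is strictly increasing in $\varepsilon$. There are therefore infinitely many distinct distributions $f^\varepsilon$, and at most $K!$ of them are relabelings of $f$. Q.E.D.

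## References

Ahn, Y. and H. Kasahara (2026): "Event-Study Designs for Discrete Outcomes with Latent Transition Heterogeneity," arXiv:2603.07914.

Allman, E. S., J. A. Rhodes, E. Stanghellini, and M. Valtorta (2015): "Parameter Identifiability of Discrete Bayesian Networks with Hidden Variables," *Journal of Causal Inference*, 3, 189–205. Theorem numbers refer to arXiv:1406.0541.

Carroll, R. J., X. Chen, and Y. Hu (2010): "Identification and Estimation of Nonlinear Models Using Two Samples with Nonclassical Measurement Errors," *Journal of Nonparametric Statistics*, 22, 379–399.

Edwards, A. W. F. (1963): "The Measure of Association in a 2 × 2 Table," *Journal of the Royal Statistical Society, Series A*, 126, 109–114.

Harshman, R. A. (1970): "Foundations of the PARAFAC Procedure: Models and Conditions for an 'Explanatory' Multimodal Factor Analysis," *UCLA Working Papers in Phonetics*, 16, 1–84.

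Harshman, R. A. (1972): "Determination and Proof of Minimum Uniqueness Conditions for PARAFAC1," *UCLA Working Papers in Phonetics*, 22, 111–117.

Higgins, A. and K. Jochmans (2023): "Identification of Mixtures of Dynamic Discrete Choices," *Journal of Econometrics*, 237(1).

Hu, Y. (2017): "The Econometrics of Unobservables: Applications of Measurement Error Models in Empirical Industrial Organization and Labor Economics," *Journal of Econometrics*, 200, 154–168.

Hu, Y. (2021): "Identification of Causal Models with Unobservables: A Self-Report Approach," cemmap Working Paper CWP30/21.

Hu, Y. and M. Shum (2012): "Nonparametric Identification of Dynamic Models with Unobserved State Variables," *Journal of Econometrics*, 171, 32–44.

Schennach, S. M. (2016): "Recent Advances in the Measurement Error Literature," *Annual Review of Economics*, 8, 341–377.
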